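# A short convergence proof for PMGT-VR

Claude

*Autonomous unpublished manuscript*

**Abstract.** PMGT-SAGA and PMGT-LSVRG are decentralized methods for composite finite-sum problems. Ye, Xiong and Zhang showed that they converge at the rate of their single-machine versions. We give a short, self-contained proof of that theorem, with its stepsize, its number of gossip rounds and all of its constants. The argument consists of two scalar recursions and one Lyapunov function. It only requires each mixing call to contract by the factor $1/6$, so it also removes the logarithmic factor from the communication complexity.

**Index Terms.** Decentralized optimization, gradient tracking, variance reduction, firm nonexpansiveness.

## 1 Introduction

In decentralized optimization, agents minimize the average of their private losses while exchanging vectors only with neighbors. When the losses are finite sums and there is a common nonsmooth regularizer, one would like to keep the $\mathcal O((n+\kappa)\log\frac1\epsilon)$ gradient complexity of centralized variance reduction. The PMGT-VR framework of [1] achieves this by tracking variance-reduced gradients and gossiping several times per iteration.

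The analysis in [1] uses eleven lemmas. It compares the average iterate with a centralized proximal step, and the comparison produces products of the optimization error and the consensus error. These products are controlled by unrolling a matrix recursion inside an induction, with a mixing error of order $1/\max(\kappa,n)$.

In this paper we show that the products need never appear.

### 1.1 Contributions

1. We prove the main theorem of [1] with its original constants (Theorem 1). The only outside facts used are two textbook properties of the proximal mapping. The gossip estimate is proved as well.
2. The simplification comes from splitting two inequalities exactly. We split firm nonexpansiveness into its mean and disagreement parts, and we split the gradient term by the three-point identity. The consensus error then enters the descent inequality only through its square, with an absolute constant.
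3. The same proof shows that $\lceil 3/\sqrt{1-\lambda_2(W)}\rceil$ gossip rounds per mixing call are enough (Theorem 2).

### 1.2 Related work

The algorithms, the Lyapunov quantity $V^t$ and Theorem 1 are due to [1], which is the closest work. It builds on SAGA [2], loopless SVRG [3] and gradient tracking [6], [7]. Liu and Low [8] analyze an SVRG variant with nonconvex components, again through a linear system of consensus errors. Cao, Chen and Scutari [9] use PMGT-LSVRG as an inner solver and list its communication bound with the logarithmic factor. The comparison of proofs in Section 4.2 is with [1], and we know of no shorter proof of its theorem.

Our ingredients are standard individually. The estimator bounds and the common treatment of the two methods follow [2]–[5]. Applying nonexpansiveness to all local iterates at once, against the optimum, is familiar from [10]. The three-point identity is from [11]. Its use here is a form of the observation that averaged local gradients give an inexact oracle in the sense of [12], with an error quadratic in the disagreement [13], [14]. FastMix is from [15], and accelerated gossip was used for optimization in [16].

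Communication bounds without extra logarithms are known for other algorithms, for smooth finite sums [17] and for composite problems with full gradients [18]. What we add is the combination of these tools that proves the theorem of [1] directly, and the resulting weaker mixing condition for PMGT-VR.

### 1.3 Paper organization

Sections 2 and 3 give the setting and the algorithms. Section 4 states the results and Section 5 proves them from four lemmas. Section 6 concludes. The lemmas are proved in Appendices A and B, and Appendix C shows that the components must be assumed convex.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

There are $m$ agents with $n$ components each. The problem is

$$\min_{x\in\mathbb R^d} f(x)+r(x),\qquad f=\frac1m\sum_{i=1}^m f_i,\qquad f_i=\frac1n\sum_{j=1}^n f_{i,j},\tag{1}$$

where $r$ is proper, closed and convex. For differentiable $g$, let $D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. The assumptions are those of [1].

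**Assumption 1.** For all $i,j,x,y$,

$$D_{f_{i,j}}(x,y)\le \frac L2\|x-y\|^2,\tag{2}$$

$$D_{f_{i,j}}(x,y)\ge\frac1{2L}\|\nabla f_{i,j}(x)-\nabla f_{i,j}(y)\|^2.\tag{3}$$

**Assumption 2.** There is $\mu>0$ such that $D_f(x,y)\ge\frac\mu2\|x-y\|^2$ for all $x,y$.

**Assumption 3.** The gossip matrix $W\in\mathbb R^{m\times m}$ is symmetric, $0\preceq W\preceq I$, and $\operatorname{null}(I-W)=\operatorname{span}(\mathbf 1)$.

We write $x^*$ for the solution of (1), $\kappa=L/\mu\ge1$, and $\lambda=\lambda_2(W)<1$ for the second largest eigenvalue of $W$. By (2) and (3), each $\nabla f_{i,j}$ is $L$-Lipschitz.

**Remark 1.** Both (2) and (3) are displayed in Assumption 1 of [1], and both are used in its proof. There (3) is presented as a consequence of (2). That implication needs convexity of $f_{i,j}$, as noted in [8]. Appendix C shows that the theorem is false under (2) alone.

### 2.2 Notation

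A bold letter $\mathbf a\in\mathbb R^{m\times d}$ has one row $\mathbf a_i$ per agent. Its mean row is $\bar a$ and its disagreement is $\mathbf a_\perp=\mathbf a-\mathbf 1\bar a$. The norm $\|\cdot\|$ is Euclidean or Frobenius. We also use the normalized inner product $(\mathbf a,\mathbf b)=\frac1m\sum_i\langle\mathbf a_i,\mathbf b_i\rangle$ and its norm $|\mathbf a|^2=\frac1m\|\mathbf a\|^2$. Mean and disagreement are orthogonal:

$$(\mathbf a,\mathbf b)=\langle\bar a,\bar b\rangle+(\mathbf a_\perp,\mathbf b_\perp).\tag{4}$$

### 2.3 Preliminaries

**Proximal mapping.** Let $P(y)=\operatorname{argmin}_z\{r(z)+\frac1{2\eta}\|z-y\|^2\}$, applied to matrices row by row. We use the fixed-point relation $x^*=P(x^*-\eta\nabla f(x^*))$ and firm nonexpansiveness [19]:

$$\|P(y)-P(y')\|^2\le\langle P(y)-P(y'),\,y-y'\rangle.\tag{5}$$

**FastMix.** Starting from $\mathbf a^{-1}=\mathbf a^0$, FastMix performs $K$ rounds of

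$$\mathbf a^{k+1}=(1+\eta_w)W\mathbf a^k-\eta_w\mathbf a^{k-1},\qquad \eta_w=\frac{1-\sqrt{1-\lambda^2}}{1+\sqrt{1-\lambda^2}}.\tag{6}$$

Its output is $M\mathbf a^0$, where $M$ is a polynomial in $W$ with $M\mathbf 1=\mathbf 1$. Since $M$ is symmetric, it preserves the mean row.

## 3 The Algorithms

All agents start at the same point, and agent $i$ keeps reference points $\phi^t_{i,j}$ with $\phi^0_{i,j}=\mathbf x^0_i$. At iteration $t$ it draws a fresh uniform index $j_i$ and forms

$$\mathbf v_i^t=\nabla f_{i,j_i}(\mathbf x_i^t)-\nabla f_{i,j_i}(\phi^t_{i,j_i})+\frac1n\sum_{j=1}^n\nabla f_{i,j}(\phi^t_{i,j}).\tag{7}$$

Starting from $\mathbf s^{-1}=\mathbf v^{-1}$, the network computes

$$\mathbf s^t=M(\mathbf s^{t-1}+\mathbf v^t-\mathbf v^{t-1}),\qquad \mathbf x^{t+1}=MP(\mathbf x^t-\eta\mathbf s^t).\tag{8}$$

The two methods differ only in how the reference points are updated.

- **PMGT-SAGA** replaces $\phi^t_{i,j_i}$ by $\mathbf x_i^t$.
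- **PMGT-LSVRG** replaces all reference points of agent $i$ by $\mathbf x^t_i$ with probability $p=1/n$, using a fresh coin.

In both cases, given the past, each reference point is replaced with probability $1/n$. Since $M$ preserves means, (8) gives $\bar s^t=\bar v^t$ for all $t$. Also $\mathbf v_i^0=\nabla f_i(\mathbf x_i^0)$, so $\mathbf s^0=M\mathbf v^0$ is deterministic.

## 4 Main Results

As in [1], define

$$\Delta^t=\frac1{mn}\sum_{i,j}\|\nabla f_{i,j}(\phi^t_{i,j})-\nabla f_{i,j}(x^*)\|^2,\qquad V^t=\|\bar x^t-x^*\|^2+4n\eta^2\Delta^t,$$

and $\mathbf z^t=[\,|\mathbf x^t_\perp|^2,\ \eta^2|\mathbf s^t_\perp|^2\,]^\top$. Put

$$\alpha=\max\Big(1-\frac1{24\kappa},\,1-\frac1{4n}\Big)\ge\frac{23}{24},\qquad B=V^0+\|\mathbf z^0\|.$$

An iterate is $\epsilon$-approximate if $\mathbb E\max(|\mathbf x^t_\perp|^2,\|\bar x^t-x^*\|^2)<\epsilon$. Let $T$ and $C$ be the expected numbers of component gradients and gossip rounds per agent needed to reach one. As in [1], the $\mathcal O$-notation treats $B$ as a constant.

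### 4.1 Main Results

**Theorem 1** ([1, Theorem 1]). *Let Assumptions 1–3 hold and $\eta=1/(12L)$. Let $K\ge\frac1{\sqrt{1-\lambda}}\log\frac1\rho$, where*

$$0<\rho\le\frac1{41}\min\Big(\frac1{24\kappa},\frac1{4n}\Big).\tag{9}$$

*Then PMGT-SAGA and PMGT-LSVRG satisfy, for all $t\ge0$,*

$$\mathbb E V^t\le\alpha^tB,\tag{10}$$

$$\mathbb E\max\Big(\frac{\|\mathbf x^t-\mathbf 1\bar x^t\|^2}{m},\frac{\|\mathbf s^t-\mathbf 1\bar s^t\|^2}{144mL^2}\Big)\le\Big(\frac1{45387}\min\Big(\frac1{36\kappa^2},\frac1{n^2}\Big)+2^{-t}\Big)\alpha^tB.\tag{11}$$

*For the smallest admissible $K$,*

$$T=\mathcal O\Big(\max(\kappa,n)\log\frac1\epsilon\Big),\qquad C=\mathcal O\Big(\frac{\max(n\log n,\kappa\log\kappa)}{\sqrt{1-\lambda}}\log\frac1\epsilon\Big).\tag{12}$$

We obtain Theorem 1 from a stronger statement.

**Theorem 2.** *Let Assumptions 1–3 hold and $\eta=1/(12L)$. Suppose that, for some $\rho\le1/6$,*

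$$|(M\mathbf a)_\perp|\le\rho\,|\mathbf a_\perp|\quad\text{for all }\mathbf a.\tag{13}$$

*Then both methods satisfy, for all $t\ge0$,*

$$\mathbb E\big[V^t+|\mathbf x^t_\perp|^2\big]\le\alpha^tB,\tag{14}$$

$$\mathbb E\big[|\mathbf x^t_\perp|^2+\eta^2|\mathbf s^t_\perp|^2\big]\le\Big(\frac{\rho^2}3+4^{-t}\Big)\alpha^tB.\tag{15}$$

*In particular, $K=\lceil3/\sqrt{1-\lambda}\rceil$ gives the same $T$ as in (12), with $C=\mathcal O\big(\frac{\max(\kappa,n)}{\sqrt{1-\lambda}}\log\frac1\epsilon\big)$.*

### 4.2 Comparison to the existing analysis

| | Proof in [1] | This proof |
|---|---|---|
| Consensus terms in the descent inequality | products with $\sqrt{V^t}$, and squares | squares only |
| Consensus recursion | $2\times2$ system, coupled to $V^t$ and $V^{t+1}$ | one scalar inequality |
| Proof of the rate | induction with an unrolled convolution | one-step contraction |
| Required mixing factor | $\mathcal O(1/\max(\kappa,n))$ | $1/6$ |

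The proof also covers three points left open by the argument in [1].

- Its base case takes $\mathbf s^0_\perp=0$, which generally fails for heterogeneous agents.
- Its unrolling step bounds $8\eta^2\Delta^t$ by $\frac19\cdot4n\eta^2\Delta^t$, which needs $n\ge18$.
- Its Lemma 2 gives FastMix the factor $(1-\sqrt{1-\lambda})^K$ for every $K$. For $K=1$ and $\lambda=0.96$ this is $0.8$, while the true factor is at least $0.9375$. Lemma 1 below supplies the bound that the theorem needs.

## 5 Convergence Analysis

### 5.1 Outline

Throughout, $\eta=1/(12L)$. Let $\mathbf u_i^t=\eta(\mathbf v_i^t-\nabla f_i(x^*))$. We work with the following deterministic sequences:

$$e_t=\mathbb E\|\bar x^t-x^*\|^2,\qquad X_t=\mathbb E|\mathbf x_\perp^t|^2,\qquad Z_t=3X_t+\eta^2\,\mathbb E|\mathbf s^t_\perp|^2,$$

$$U_t=\mathbb E|\mathbf u^t|^2,\qquad H_t=\eta^2\,\mathbb E\Delta^t,\qquad G_t=\frac{\eta^2}{mn}\sum_{i,j}\mathbb E\|\nabla f_{i,j}(\mathbf x^t_i)-\nabla f_{i,j}(x^*)\|^2.$$

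Thus $\mathbb EV^t=e_t+4nH_t$, and initially $X_0=0$, $Z_0=\|\mathbf z^0\|$ and $H_0=G_0$.

Lemmas 1–3 treat mixing, the proximal step and the estimator. Lemma 4 turns them into one recursion for $\mathbb EV^t$ and one for $Z_t$. Adding the two recursions proves the rate.

### 5.2 Two scalar recursions

**Lemma 1.** *Let $\tau=K\sqrt{1-\lambda}$. If $\tau\ge3$, then (13) holds with $\rho=1/6$. If $\tau\ge6$, it holds with $\rho=e^{-\tau}$.*

**Lemma 2.** *Let $\mathbf y\in\mathbb R^{m\times d}$, $\mathbf p=P(\mathbf y)$ and $y'\in\mathbb R^d$. Then*

$$\|\bar p-P(y')\|^2\le\|\bar y-y'\|^2+\tfrac12|\mathbf y_\perp|^2,\qquad |\mathbf p_\perp|\le|\mathbf y_\perp|.\tag{16}$$

The first bound has no product of $\|\bar y-y'\|$ with $|\mathbf y_\perp|$. Its factor $\frac12$ is what allows the coefficient of $\|\mathbf z^0\|$ in $B$ to be one.

**Lemma 3.** *For both methods,*

$$U_t\le2G_t+2H_t,\qquad H_{t+1}=\Big(1-\frac1n\Big)H_t+\frac1nG_t,\tag{17}$$

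$$2\,\mathbb E\langle\bar x^t-x^*,\bar u^t\rangle\ge\frac{e_t}{12\kappa}+12G_t-\frac{X_t}{12}.\tag{18}$$

**Lemma 4.** *Under (13), $X_{t+1}\le\frac43\rho^2Z_t$, and*

$$\mathbb EV^{t+1}\le\alpha\,\mathbb EV^t+\tfrac34Z_t-\tfrac12U_t,\tag{19}$$

$$Z_{t+1}\le\rho^2\,(7Z_t+3U_t+3U_{t+1}).\tag{20}$$

### 5.3 Proofs of Theorems 1 and 2

**Proof of Theorem 2.** We postpone the term $U_{t+1}$ in (20) to the next iteration by setting

$$R_0=Z_0,\qquad R_{t+1}=\rho^2(7Z_t+3U_t).$$

By Lemma 4, $X_t\le R_t$ and $Z_t-3\rho^2U_t\le R_t$ for all $t\ge0$. Since $\rho\le\frac16$, we have $\frac34+7\rho^2\le\frac{17}{18}\le\alpha$ and $\frac12-3\rho^2\ge3\rho^2\alpha$. Hence (19) gives

$$\begin{aligned}\mathbb EV^{t+1}+R_{t+1}&\le\alpha\,\mathbb EV^t+\big(\tfrac34+7\rho^2\big)Z_t-\big(\tfrac12-3\rho^2\big)U_t\\&\le\alpha\big(\mathbb EV^t+Z_t-3\rho^2U_t\big)\le\alpha\,(\mathbb EV^t+R_t).\end{aligned}$$

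As $V^0+R_0=B$ and $X_t\le R_t$, this proves (14).

For (15), the Lipschitz property, (4) and (14) give

$$G_t\le\eta^2L^2(e_t+X_t)\le\frac{\alpha^tB}{144}.$$

We have $H_0=G_0$ and $(1-\frac1n)\frac1{108}+\frac1{144n}=\frac1{108}(1-\frac1{4n})\le\frac\alpha{108}$. So the recursion in (17) yields $H_t\le\alpha^tB/108$ by induction. Therefore

$$U_t\le\Big(\frac1{72}+\frac1{54}\Big)\alpha^tB\le\frac{\alpha^tB}{30}.$$

Inserting this in (20) and using $\frac7{36}<\frac15<\frac\alpha4$, we get

$$Z_{t+1}\le\frac7{36}Z_t+\frac{\rho^2}5\alpha^tB\le\frac\alpha4\big(Z_t+\rho^2\alpha^tB\big).$$

Since $Z_0\le B$, induction gives $Z_t\le(\rho^2/3+4^{-t})\alpha^tB$, which implies (15).

By (14), every $t>\max(24\kappa,4n)\log(B/\epsilon)$ gives an $\epsilon$-approximate iterate. Each agent computes $n$ component gradients initially. Each iteration then costs it $\mathcal O(1)$ component gradients in expectation and $2K$ gossip rounds. By Lemma 1, $K=\lceil3/\sqrt{1-\lambda}\rceil$ ensures (13), and the complexity claims follow. ∎

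**Proof of Theorem 1.** By (9), $K\sqrt{1-\lambda}\ge\log\frac1\rho\ge\log984>6$. Lemma 1 shows that (13) holds with this $\rho$, so Theorem 2 applies. Then (14) gives (10). Also (15) gives (11), because $\eta^2=1/(144L^2)$ and

$$\frac{\rho^2}3\le\frac1{3\cdot41^2\cdot16}\min\Big(\frac1{36\kappa^2},\frac1{n^2}\Big),\qquad 3\cdot41^2\cdot16=80688>45387.$$

The smallest admissible $K$ is $\mathcal O\big(\log(2\max(\kappa,n))/\sqrt{1-\lambda}\big)$. The count at the end of the previous proof now gives (12). ∎

## 6 Conclusion

The convergence theorem for PMGT-SAGA and PMGT-LSVRG follows from a one-step contraction once the proximal step and the gradient term are split exactly. No mixing accuracy depending on $\kappa$ or $n$ is needed. The analysis uses the update rule for the reference points only through (17), so it applies to any rule that refreshes each of them with conditional probability $1/n$.

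## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** If $\lambda=0$, then $M=\frac1m\mathbf 1\mathbf 1^\top$ and the claim is trivial. Otherwise write $q=\sqrt{\eta_w}=e^{-\gamma}$. Then

$$\lambda=\frac{2q}{1+q^2}=\frac1{\cosh\gamma}\ge e^{-\gamma^2/2}\ge1-\frac{\gamma^2}2,$$

so $K\gamma\ge\sqrt2\,\tau>1$.

An eigenvalue of $W$ on $\mathbf 1^\perp$ has the form $\lambda\cos\theta$ with $\theta\in[0,\pi/2]$. On its eigenspace, (6) reads $c_{k+1}=2q\cos\theta\,c_k-q^2c_{k-1}$ with $c_{-1}=c_0=1$. The corresponding eigenvalue of $M$ is therefore

$$c_K=q^K\Big(\cos K\theta+(\cos\theta-q)\frac{\sin K\theta}{\sin\theta}\Big),$$

where the quotient equals $K$ at $\theta=0$.

If $\cos\theta\ge q$, the second summand has absolute value at most $K(1-q)\le K\gamma$. Otherwise $0<q-\cos\theta\le1-\cos\theta\le\sin\theta$, and that absolute value is at most $1\le K\gamma$. Since $(1+x)e^{-x}$ decreases for $x\ge0$,

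$$|c_K|\le(1+K\gamma)e^{-K\gamma}\le(1+\sqrt2\,\tau)e^{-\sqrt2\,\tau}.$$

For $\tau\ge3$ this is at most $5e^{-4}<1/6$. For $\tau\ge6$ it is at most $e^{-\tau}$, because $(1+\sqrt2\tau)e^{-(\sqrt2-1)\tau}$ decreases on that range and is below $0.8$ at $\tau=6$. ∎

**Proof of Lemma 2.** Apply (5) to each pair $(\mathbf y_i,y')$, average over $i$, and split both sides by (4):

$$\|\bar p-P(y')\|^2+|\mathbf p_\perp|^2\le\langle\bar p-P(y'),\bar y-y'\rangle+(\mathbf p_\perp,\mathbf y_\perp).$$

The right side is at most

$$\tfrac12\|\bar p-P(y')\|^2+\tfrac12\|\bar y-y'\|^2+|\mathbf p_\perp|^2+\tfrac14|\mathbf y_\perp|^2,$$

which gives the first claim. Taking $y'=\bar y$ in the first display gives $|\mathbf p_\perp|^2\le(\mathbf p_\perp,\mathbf y_\perp)$, and hence the second. ∎

## Appendix B: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Condition on the history before iteration $t$, and denote this conditional expectation by $\mathbb E_t$. Put

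$$\xi=\nabla f_{i,j_i}(\mathbf x_i^t)-\nabla f_{i,j_i}(x^*),\qquad\zeta=\nabla f_{i,j_i}(\phi^t_{i,j_i})-\nabla f_{i,j_i}(x^*).$$

By (7), $\mathbf u_i^t=\eta\,(\xi-(\zeta-\mathbb E_t\zeta))$. A variance is at most a second moment, so $\mathbb E_t\|\mathbf u_i^t\|^2\le2\eta^2\,\mathbb E_t(\|\xi\|^2+\|\zeta\|^2)$. Averaging gives the inequality in (17). The identity in (17) holds because each $\phi^t_{i,j}$ is replaced by $\mathbf x_i^t$ with conditional probability $1/n$.

Next, $\mathbb E_t\mathbf u_i^t=\eta(\nabla f_i(\mathbf x_i^t)-\nabla f_i(x^*))$. Expanding the definition of $D_{f_i}$ gives the three-point identity

$$\langle\bar x^t-x^*,\nabla f_i(\mathbf x_i^t)-\nabla f_i(x^*)\rangle=D_{f_i}(\bar x^t,x^*)+D_{f_i}(x^*,\mathbf x_i^t)-D_{f_i}(\bar x^t,\mathbf x_i^t).$$

Average over $i$, multiply by $2\eta$ and take expectations. The first term on the right averages to $D_f(\bar x^t,x^*)$, so Assumption 2 applies to it. Apply (3) to the second term and (2) to the third. This gives

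$$2\,\mathbb E\langle\bar x^t-x^*,\bar u^t\rangle\ge\eta\mu\,e_t+\frac{G_t}{\eta L}-\eta L\,X_t,$$

which is (18). ∎

**Proof of Lemma 4.** Let $\mathbf y=\mathbf x^t-\eta\mathbf s^t$ and $y'=x^*-\eta\nabla f(x^*)$, so that $P(y')=x^*$. Since $\bar s^t=\bar v^t$, we have $\bar y-y'=\bar x^t-x^*-\bar u^t$. The inequality $(a+b)^2\le4a^2+\frac43b^2$ gives

$$\mathbb E|\mathbf y_\perp|^2\le\tfrac43Z_t.$$

The mean row of $P(\mathbf y)$ is $\bar x^{t+1}$. Using Lemma 2, then (18) and $\|\bar u^t\|\le|\mathbf u^t|$, we obtain

$$\begin{aligned}e_{t+1}&\le\mathbb E\|\bar x^t-x^*-\bar u^t\|^2+\tfrac23Z_t\\&\le\Big(1-\frac1{12\kappa}\Big)e_t-12G_t+U_t+\tfrac1{12}X_t+\tfrac23Z_t.\end{aligned}$$

Here $\frac1{12}X_t+\frac23Z_t\le\frac34Z_t$. By (17), $U_t\le3G_t+3H_t-\frac12U_t$ and $4nH_{t+1}=(4n-4)H_t+4G_t$. Adding $4nH_{t+1}$ to both sides yields

$$\mathbb EV^{t+1}\le\Big(1-\frac1{12\kappa}\Big)e_t+\Big(1-\frac1{4n}\Big)4nH_t-5G_t-\tfrac12U_t+\tfrac34Z_t,$$

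and (19) follows.

For the consensus errors, (13) and Lemma 2 give $X_{t+1}\le\rho^2\,\mathbb E|\mathbf y_\perp|^2\le\frac43\rho^2Z_t$. By (8), $\eta\mathbf s^{t+1}=M(\eta\mathbf s^t+\mathbf u^{t+1}-\mathbf u^t)$. So (13) and $|\mathbf u_\perp|\le|\mathbf u|$ give

$$\eta^2\,\mathbb E|\mathbf s^{t+1}_\perp|^2\le3\rho^2(Z_t+U_{t+1}+U_t).$$

Adding $3X_{t+1}\le4\rho^2Z_t$ proves (20). ∎

## Appendix C: Inequality (3) cannot be dropped

This example is not used in the proofs. Take $m=2$, $W=\frac12\mathbf 1\mathbf 1^\top$, $d=1$, $r=0$ and $n=10^4$. Let $f_{i,j}(x)=a_jx^2/2$, where half of the $a_j$ equal $1$ and the others equal $-0.98$. Then (2) and Assumptions 2 and 3 hold with $L=1$ and $\mu=0.01$, and $x^*=0$.

Run PMGT-LSVRG from $x^0=1$ with $\eta=1/12$. Mixing is exact, so both agents hold the same iterate $x^k$. The event that no reference point is refreshed in the first $t$ iterations is independent of the sampled indices and has probability at least $0.9998^t$. On this event, $b_k=1-x^k$ satisfies

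$$b_0=0,\qquad b_{k+1}=(1-\eta A_k)b_k+\eta\mu\qquad(k<t),$$

where $A_k$ is the mean of the two sampled coefficients. Thus $b_t\ge\eta\mu\prod_{k=1}^{t-1}(1-\eta A_k)$. The factors are positive and independent, with

$$\mathbb E(1-\eta A_k)^2=\Big(1-\frac1{1200}\Big)^2+\frac{0.99^2}{288}>1.0017.$$

Since $1.0017\cdot0.9998>1$, we get $\mathbb E(1-x^t)^2\to\infty$. Hence $\mathbb EV^t\to\infty$, and (10) fails.
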